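# Infinite-order onset of activity for Soft Mass Balance on sparse random reaction networks without nutrients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seganti, De Martino and Ricci-Tersenghi introduced Boolean mass-balance constraints on random reaction networks and found first-order transitions by population dynamics. We prove that this scenario cannot be extended to their whole ensemble. We consider the soft constraints with no nutrients available and mean degree λ > 1. For unimolecular reactions there is a threshold λ\* ∈ [4/3, e] at which the onset of activity changes character. Above λ\*, the critical chemical potential is −1 − log λ and the onset is continuous and of finite order. Below λ\*, the critical point is strictly larger and the onset is of infinite order: at a small distance δ above it, the free entropy lies between exp(−C/√δ) and exp(−c/√δ). For λ < λ\*, the transition and the upper bound survive a small positive fraction of two-component reactions.

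## I. Introduction

A reaction can run only if its substrates are available, and a compound that is not supplied from outside is available only if some running reaction makes it. These two conditions define a Boolean constraint satisfaction problem (CSP) on any reaction network. It was introduced in [1] as Soft Mass Balance (Soft-MB), along with a stricter Hard variant, and studied further in [2]. On varying a chemical potential attached to the reactions, the authors of [1] observed hysteresis over nearly all of their random ensemble, most strongly on dense bimolecular networks. They interpreted it as evidence of first-order transitions. Their analysis is numerical and rests on the Bethe approximation.

One may ask how far this picture extends, since disorder can smooth a transition drastically. The closest rigorous example we know concerns long paths of small average weight in a randomly weighted complete graph. There Ding and Goswami [4] replaced a power law predicted by Aldous [3] with the Berezinskii–Kosterlitz–Thouless form exp(−Θ(δ^{−1/2})); see also [5]. For the integer-valued Derrida–Retaux recursion [6], the form exp(−δ^{−1/2+o(1)}) was proved under a moment condition in [7]. A related recursion describes parking on a tree [8]. In these models the critical point is known explicitly.

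Here we prove an essential singularity for Soft-MB on sparse networks without nutrients. The relevant recursion is real-valued and at positive temperature, and in the sparse regime we have no formula for its critical point. For unimolecular networks we nevertheless obtain the exponent 1/2 from both sides, and we characterize the mean degree at which the singularity disappears.

Section II defines the model and Section III states the results. The proofs are in the Appendix.

## II. Problem statement

### A. Random reaction networks

We use the following realization of the ensemble of [1]. There are $M$ metabolites and a Poisson number $N$ of independent reactions, with mean $\lambda M/(1+q)$. A reaction has two substrates with probability $q$, and otherwise one. Its number of products has the same law, independently. All substrates and products are chosen independently and uniformly. In- and out-degrees of metabolites are then asymptotically Poisson($\lambda$). The case $q=0$ is the unimolecular one.

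### B. Constraints and observables

We take no nutrients to be available, which is $\rho_{\rm in}=0$ in [1]. Sinks obey the same constraint as all other metabolites. A set $F$ of active reactions then solves Soft-MB exactly when every substrate of a reaction in $F$ is a product of a reaction in $F$.

The measure of [1] gives a solution the weight $e^{\theta|F|}$. Put
$$Z(\theta)=\sum_{F\text{ solution}}e^{\theta|F|},\qquad \phi_M(\theta)=\frac1M\,\mathbb E\log Z(\theta).$$
Let $\phi^-$ and $\phi^+$ be the lower and upper limits of this free entropy as $M\to\infty$. Both are nonnegative and nondecreasing.

## III. Results

### A. Unimolecular networks

**Theorem 1.** *Let $q=0$. There is $\lambda_*\in[4/3,e]$ with the following property. For each $\lambda>1$ with $\lambda\ne\lambda_*$, there are $\theta_c<0$ and $c,C>0$ such that $\phi^+(\theta_c)=0$ and, for all small $\delta>0$:*

*(a) if $\lambda<\lambda_*$, then $\theta_c>-1-\log\lambda$ and*
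$$e^{-C/\sqrt\delta}\le\phi^-(\theta_c+\delta)\le\phi^+(\theta_c+\delta)\le e^{-c/\sqrt\delta};$$

*(b) if $\lambda>\lambda_*$, then $\theta_c=-1-\log\lambda$ and*
$$\delta^{C}\le\phi^-(\theta_c+\delta)\le\phi^+(\theta_c+\delta)\le C\delta^2.$$

The mean number of active reactions is $M\phi_M'$, and convexity gives
$$\frac{\phi_M(\theta_c+\delta)-\phi_M(\theta_c)}{\delta}\le\phi_M'(\theta_c+\delta)\le\frac{\phi_M(\theta_c+2\delta)}{\delta}.$$
In case (a), the fraction of active reactions therefore obeys the same two-sided bound, with different constants. At most $2|F|$ metabolites are available, so both magnetizations of [1] vanish at the onset faster than any power of $\delta$.

The threshold $\lambda_*$ plays the role of the freezing point of directed polymers on trees [9]. Below it, the onset is driven by rare metabolites that feed unusually rich subnetworks.

### B. Networks with two-component reactions

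A reaction with two substrates rewards their joint availability, which favours a jump. A small density of such reactions does not produce one.

**Theorem 2.** *For each $\lambda\in(1,\lambda_*)$ there is $q_0>0$ with the following property. For $0<q<q_0$ there are $\theta_c<0$ and $c>0$ such that $\phi^+(\theta_c)=0$ and, for all small $\delta>0$,*
$$0<\phi^-(\theta_c+\delta)\le\phi^+(\theta_c+\delta)\le e^{-c/\sqrt\delta}.$$

For these parameters, hysteresis seen numerically at the onset cannot reflect an equilibrium jump there.

The exponent 1/2 comes from a balance between two estimates. The upper bound shows that activity below $\theta_c+cH^{-2}$ must pass through a set of reactions of density $e^{-cH}$. For the lower bound we find critical trees of size about $H^3$ at density $e^{-CH}$. Supplying the root of one costs $O(H)$ and running it gains about $\delta H^3$, so these trees pay off once $\delta\ge CH^{-2}$.

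## IV. Outlook

The results concern the first onset of activity in Soft-MB at $\rho_{\rm in}=0$. They do not exclude further transitions at larger $\theta$, and they are consistent with the jumps reported in [1] at large $\lambda$ and $q$. We have not treated Hard Mass Balance or the order of the transition at $\lambda_*$. The sharp constant in Theorem 1(a) and a matching lower bound in Theorem 2 also remain to be found.

## Appendix: Proofs

Throughout, $z=e^\theta$, and $c,C$ are positive constants that may change from line to line. "Whp" means with probability tending to one as $M\to\infty$. Besides the Mecke formula and the Harris inequality for Poisson processes [13], we use three standard facts.

* **Local convergence.** Take a function of a fixed-radius neighbourhood that is bounded by a polynomial in the size of that neighbourhood. Its average over the network converges in $L^1$ to its mean on the limiting Poisson tree.
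* **Landau's theorem** [11]. The Laplace transform of a positive measure on a half-line is singular at its abscissa of convergence, when that is finite.
* **Duality** [12]. The occupation measure of a random walk, counted while it stays negative, is the renewal measure of its strict descending ladder heights. The same holds with "nonnegative" and "weak ascending". For a nondegenerate centred walk, both measures give bounded mass to unit intervals.

### A. Cavity equations

Call a reaction *simple* if it has one substrate, and *compound* otherwise. Set
$$\lambda_1=\frac{\lambda(1-q)}{1+q},\qquad \lambda_2=\frac{\lambda q}{1+q}.$$
The children of a reaction are the simple reactions consuming one of its products. Locally they generate a Galton–Watson tree with offspring generating function
$$f(t)=(1-q)e^{\lambda_1(t-1)}+qe^{2\lambda_1(t-1)}.$$
We assume $q\le1/2$ and $\Lambda:=f'(1)=\lambda(1-q)>1$.

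Let $u_n(v)=\sum_T z^{|T|}$, summed over subtrees rooted at $v$ of depth at most $n$, where $|T|$ counts nodes. Then $u_n\uparrow u\ge z$, and
$$u(v)=z\prod_{w\text{ child of }v}(1+u(w)).$$
This is the Soft-MB cavity recursion for the downstream weight of a reaction in an otherwise inactive network. Define $\theta_c=\sup\{\theta:\mathbb E\log u<\infty\}$ and $z_c=e^{\theta_c}$.

As for the Derrida–Retaux recursion [7],
$$\mathbb E\log u_{n+1}=\theta+\Lambda\,\mathbb E\log(1+u_n)>\theta+\Lambda\,\mathbb E\log u_n .$$
Hence either
$$\mathbb E\log u_n\le-\theta/(\Lambda-1)\quad\text{for all }n,\tag{1}$$
or $\mathbb E\log u_n\ge c\Lambda^n$ for large $n$. Condition (1) is closed in $\theta$, and its case $n=1$ gives $-\theta\ge(\Lambda-1)\log(1+z)$. Thus $\theta_c<0$, and $u$ is almost surely finite at $\theta_c$.

Since $\mathbb Eu_{n+1}=zf(1+\mathbb Eu_n)$, the mean of $u$ is finite exactly when
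$$z\le z_a:=\max_{t>0}\,t/f(1+t).$$
So $z_c\ge z_a$. For $q=0$ we have $z_a=1/(e\lambda)$, and $\mathbb Eu=1/\lambda$ at that point.

For $z\le z_c$ put
$$m(\sigma)=\mathbb E(1+u)^\sigma,\qquad g(\sigma)=\mathbb Eu^\sigma=z^\sigma f(m(\sigma)),\qquad y(\sigma)=z^\sigma f'(m(\sigma)).$$
For $q=0$, $y=\lambda g$. In general $y/\Lambda$ is the $\sigma$-th moment of $z\prod_i(1+u^{(i)})$, where the $u^{(i)}$ are independent copies of $u$ and their number has generating function $f'/\Lambda$. The case of no factors shows that, for $\sigma\le1$ inside the domain of $y$,
$$y''(\sigma)\ge f'(0)\,\theta^2z>0.\tag{2}$$

**Lemma 1.** *If $z\le z_c$ and $y(\sigma)<1$ for some $\sigma\in(0,1]$, then $z<z_c$. If this hypothesis holds at $q=0$, then also $z<z_c(q)$ for all small $q$.*

*Proof.* Start from the law of $u$ and iterate the recursion with $ze^\delta$ in place of $z$. Use an offspring law $\tilde f$ that stochastically dominates $f$. The iterates $V_n$ stochastically dominate $u$.

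Since $(1+t)^\sigma-t^\sigma$ is nonincreasing, the numbers $G_n=\mathbb E(1+V_n)^\sigma-m(\sigma)$ satisfy
$$G_{n+1}\le \mathbb EV_{n+1}^\sigma-g(\sigma)=z^\sigma\big[e^{\delta\sigma}\tilde f(m+G_n)-f(m)\big].$$
For $\delta=0$ and $\tilde f=f$, the right side vanishes at $G_n=0$ and has slope $y(\sigma)<1$ there. So $G_n$ stays bounded when $\delta$ is small and $\tilde f$ is locally uniformly close to $f$.

For the first claim take $\tilde f=f$. For the second take $\tilde f=f\,(1-q+qf)$ with $f(t)=e^{\lambda(t-1)}$, which dominates the offspring law at $q$. In both cases $V_{n+1}$ dominates the perturbed $u_n$. ∎

**Lemma 2.** *Suppose $z_c>z_a$. At $z=z_c$ there are $s\in(0,1)$ and $c_3>0$ with $y(s)=1$ and*
$$y(s-a)=1+c_3a^{3/2}+O(a^2)\qquad(a\downarrow0).\tag{3}$$

*Proof.* The argument is in the spirit of the kernel method used in [8]. The function
$$R(\sigma)=\mathbb E[(1+u)^\sigma-u^\sigma]=\sigma\,\mathbb E\int_0^1(u+t)^{\sigma-1}dt$$
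is analytic for $\operatorname{Re}\sigma<1$, and tends to 1 as $\sigma\uparrow1$. Wherever $m$ is finite,
$$m-z^\sigma f(m)=R(\sigma).\tag{4}$$

The inequality $z>z_a$ says that $\max_{t\ge1}(t-zf(t))<1$. So $m(\sigma)=\infty$ for $\sigma$ near 1, and the abscissa of convergence $s$ of $m$ lies in $[0,1)$. Because $f$ is superlinear, (4) gives $m(s)<\infty$.

If $y(s)\neq1$, the implicit function theorem would continue $m$ analytically through $s$, against Landau's theorem. Hence $y(s)=1$. Also $s>0$, since $y(0)=\Lambda$.

As $f''>0$, Weierstrass preparation turns (4) locally into
$$(m-\alpha(\sigma))^2=\beta(\sigma),$$
with $\alpha,\beta$ analytic. Moreover $1-y$, which is the $m$-derivative of the left side of (4), equals $m-\alpha$ times a nonvanishing analytic function of $(\sigma,m)$.

Since $m$ is singular at $s$, the function $\beta$ has a zero of odd order $k$ there. Thus $y(s-a)-1$ is a convergent series in $\sqrt a$ with leading term $c_ka^{k/2}$. Lemma 1 gives $y\ge1$ on $(0,1]$, so $c_k>0$. If $k=1$ then $y''\to-\infty$, and if $k\ge5$ then $y''\to0$. Both contradict (2), so $k=3$. ∎

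For $q=0$, let $X=\lambda u$ evaluated at $z=z_a$, so that $\mathbb EX=1$. Define
$$\Delta(\lambda)=\mathbb E[X\log X]-\log\lambda.$$

**Lemma 3.** *Let $q=0$. There is $\lambda_*\in[4/3,e]$ with $\Delta>0$ on $(1,\lambda_*)$ and $\Delta<0$ on $(\lambda_*,\infty)$. In the first range $z_c>z_a$. In the second, $z_c=z_a$, and at this point $y(1)=1$ and $y(1+\varepsilon)<\infty$ for some $\varepsilon>0$.*

*Proof.* We have $X_\lambda=\sum_Te^{-|T|}\lambda^{1-|T|}$. For $\lambda'>\lambda$, keep each edge of a Poisson($\lambda'$) tree with probability $\lambda/\lambda'$. This gives a Poisson($\lambda$) tree, and the conditional mean of $X_\lambda$ is $X_{\lambda'}$. By Jensen's inequality $\mathbb E[X\log X]$ is nonincreasing in $\lambda$. So $\Delta$ changes sign at most once.

Conditioning on the degree of the root gives
$$\mathbb E[X\log X]\ge(\lambda+1)\log(1+1/\lambda)-1.$$
At $\lambda=4/3$ this exceeds $0.30$, while $\log(4/3)<0.29$. In the other direction, $X_n=\lambda u_n$ satisfies $\mathbb EX_{n+1}^2\le\exp(\mathbb EX_n^2/\lambda)$. At $\lambda=e$ this yields $\mathbb EX^2\le e$, so $\mathbb E[X\log X]\le\log\mathbb EX^2\le1$. Hence $\lambda_*\in[4/3,e]$.

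At $z_a$ we have $y(1)=1$ and $y'(1-)=\Delta$. If $\Delta>0$, Lemma 1 gives $z_c>z_a$.

If $\Delta<0$, convexity gives $y>1$ on $(0,1)$ at $z_a$, and hence also at $z_c$. By Lemma 2 this forces $z_c=z_a$. Now $\mathbb Eu<\infty$, so $R$ is analytic for $\operatorname{Re}\sigma<2$ and the representation by $\alpha,\beta$ holds at $\sigma=1$. Since $y'(1-)$ is finite and nonzero, $\beta$ has a zero of order exactly two. So $m$ continues analytically through 1, and by Landau's theorem it is finite beyond 1. ∎

### B. Upper bounds

For $x\in[0,1]$, let $Z_x(\theta)$ be the partition function of an auxiliary model. In it, second substrates are ignored and each compound reaction has weight $xe^\theta$. For $q=0$, $Z_x=Z$.

**Lemma 4.** *Suppose $z_c>z_a$. With $y,s$ evaluated at $z_c$, put $\kappa=y(s-a)-1$. There is $c_1>0$ such that, if*
$$0<a\le c_1,\qquad 0\le\delta\le c_1\kappa^2/a,\qquad qx^s\le c_1\kappa^2,$$
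*then $M^{-1}\log Z_x(\theta_c+\delta)\le e^{-c_1/a}$ whp. The constant $c_1$ depends only on $\lambda$ and on positive lower bounds for $z_c$, $|\theta_c|$, $s$ and $1-s$.*

*Proof.* In this proof $z=z_c$ and $\theta=\theta_c+\delta$. From $y(s)=1$ we get $m(s)\le C$. Convexity of $y$ gives $\kappa\le Ca$, so $\delta\le Cc_1\kappa$ and $\theta<0$.

*Step 1: a capped recursion.* Enlarge the tree by giving each reaction Poisson($\lambda_2$) compound children per product. The function $u$ still uses simple children only. Define
$$\mathcal TU(v)=e^{\theta}\prod_{w\text{ simple}}(1+U(w))\prod_{w\text{ compound}}(1+xU(w)),$$
where the products run over the children of $v$. With $L=e^{1/a}$, set
$$U_0=u,\qquad U_{n+1}=\min\{\mathcal TU_n,\ \max(u,L)\}.$$
Then $u\le U_n\le U_{n+1}\le\mathcal TU_n$. For $\sigma\in\{s,s-a\}$ let
$$G_n(\sigma)=\mathbb E\int_u^{U_n}(1+t)^{\sigma-1}dt,\qquad D_n(\sigma)=\mathbb E\int_u^{\mathcal TU_n}t^{\sigma-1}dt.$$

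Independence of the subtrees gives
$$\sigma D_n(\sigma)=z^\sigma\big[e^{\delta\sigma}f\big(m(\sigma)+\sigma G_n(\sigma)+\epsilon\big)-f(m(\sigma))\big],$$
where $\epsilon=(\lambda_2/\lambda_1)\,\mathbb E[(1+xU_n)^\sigma-1]$ lies in $[0,\,Cqx^\sigma\mathbb EU_n^\sigma]$.

Write $G=G_n(s)$ and $G'=G_n(s-a)$. As long as $G\le1$, Taylor expansion and convexity give, respectively,
$$D_n(s)\le\delta g(s)+G+C(\delta^2+G^2+qx^s),\tag{5}$$
$$D_n(s-a)\ge\delta g(s-a)+(1+\kappa)G'.\tag{6}$$

Put $b=z^a(1-s)/(1-s+a)$ and $\omega(t)=t^{s-1}-bt^{s-a-1}$. On $[z,\infty)$ the function $\omega$ is nonnegative. It is also nonincreasing there, because $\omega'(t)=(1-s)t^{s-a-2}(z^a-t^a)$. Therefore
$$G-bG'=\mathbb E\int_u^{U_n}\omega(1+t)\,dt\le\mathbb E\int_u^{\mathcal TU_n}\omega(t)\,dt=D_n(s)-bD_n(s-a).$$
Inserting (5) and (6), the terms $G$ cancel and leave
$$b\kappa G'\le\delta\,[g(s)-bg(s-a)]+C(\delta^2+G^2+qx^s).$$

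The inequality $y(s-a)\ge y(s)$ reads $f'(m(s-a))\ge z^af'(m(s))$. It gives $m(s)-m(s-a)\le Ca$. Since also $1-b\le Ca$, the bracket is at most $Ca$. Next, $U_n\le L$ whenever $U_n>u$, so $G'\ge(1+L)^{-a}G\ge G/(2e)$. The hypotheses now give
$$\kappa G\le C_1G^2+C_1c_1\kappa^2,$$
with $C_1$ independent of $c_1$.

Let $\eta=1/(6C_1)$. For small $c_1$, the last inequality excludes $G\in[\eta\kappa,3\eta\kappa]$. If $G_n(s)<\eta\kappa$, then (5) gives $G_{n+1}(s)\le D_n(s)\le3\eta\kappa$. So the sequence, which starts at zero, stays below $\eta\kappa$.

Consequently $U=\lim U_n$ satisfies $\mathbb E(\mathcal TU)^s\le C$. Call a node *heavy* if $\mathcal TU>L$. At every other node, $U=\mathcal TU$.

*Step 2: cutting solutions into trees.* Consider subtrees of depth at most $n$ rooted at $v$ in which no heavy node, apart from the root, has children. Let $W_n(v)$ be their total weight, with the root given weight one. Since $U\ge e^\theta$, induction gives $W_n\le W:=e^{-\theta}\mathcal TU$.

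To transfer this to the network, replace "heavy" by a property of the first $n'$ generations that differs from it with probability tending to zero as $n'\to\infty$. Evaluate this property, and $W_n$, on the tree of directed walks from each reaction.

In a solution $F$ of the auxiliary model, give each reaction a parent in $F$ that produces its first substrate. Each component of this parent map contains one cycle. Choose a reaction on each cycle and measure depth from it. Declare the following reactions to be roots:

* the chosen reactions on the cycles;
* the heavy reactions in $F$;
* the reactions whose depth lies in the least populated class modulo $n$.

Cutting at the roots gives trees of the kind counted by $W_n$. Each reaction of $F$ occurs in them exactly once as a non-root node.

There are at most $2N/n+K_n$ non-heavy roots. Here $K_n$ is the number of cycles of length at most $n$ in the network, and it has bounded mean. Hence, for $0<\rho<1$,
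$$Z_x\le\rho^{-2N/n-K_n}\prod_{v\text{ heavy}}W_n(v)\prod_{v\text{ not heavy}}(1+\rho W_n(v)).$$

The quantity $\log W_n$ is at most the number of nodes in $n$ generations. We may therefore apply local convergence and then let $n'\to\infty$. This bounds $M^{-1}\log Z_x$ whp, up to an arbitrarily small error, by
$$\lambda\Big(\tfrac2n\log\tfrac1\rho+\mathbb E\log(1+\rho W)+\mathbb E[\log W;\ \text{heavy}]\Big).$$
Choosing $\rho$ small and then $n$ large makes the first two terms arbitrarily small. The third is at most $CL^{-s/2}\,\mathbb E(\mathcal TU)^s\le Ce^{-s/(2a)}$. ∎

*Upper bounds in Theorem 1.* For $\theta\le0$ we have $\log Z\le N$, so bounds that hold whp pass to $\phi^+$. In case (a), (3) gives $\kappa^2/a\asymp a^2$. Apply Lemma 4 with $a=C\sqrt\delta$.

In case (b), put $t=\lambda e^{\theta_c+\delta}=e^{\delta-1}$. Summing over the set of available metabolites gives
$$\mathbb EZ=\sum_j\binom Mj\big(e^{tj/M}-1\big)^j.$$
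Write $x=j/M$. We have $\log\binom Mj\le M(x\log(e/x)-x^2/2)$ and $e^{tx}-1\le txe^{tx}$. So each term is at most $\exp\big(M[\delta x-(\frac12-t)x^2]\big)\le e^{C\delta^2M}$, and Jensen's inequality gives the bound.

In both cases, monotonicity gives $\phi^+(\theta_c)=0$. ∎

### C. Critical trees

In Sections C and D, $q=0$ and $\theta=\theta_c$. Take $s$ from Lemma 2 in case (a), and $s=1$ in case (b). In both cases $\lambda\mathbb Eu^s=1$.

Given the Galton–Watson tree, sample a finite rooted subtree $T$ with probability $z^{|T|}/u(\text{root})$. Equivalently, keep each non-root node independently with probability $p=u/(1+u)$ and take the cluster of the root. Call $T$ *$H$-tame* if $u(v)\le e^H$ for all $v\in T$.

Let $\hat{\mathbb P}=\lambda u(\text{root})^s\,\mathbb P$, a probability measure on pairs (tree, $T$). Under $\hat{\mathbb P}$, the subtrees at the children of the root form a Poisson process of intensity $\lambda(1+u)^s\,d\mathbb P$. Keeping each with probability $p^s\ge p$ leaves the intensity $\lambda u^s\,d\mathbb P$, of total mass one. Thus *under $\hat{\mathbb P}$, $T$ is contained in a critical Poisson Galton–Watson tree, with equality if $s=1$*. In particular, if $N_r$ counts the nodes of $T$ at depth $r$,
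$$\hat{\mathbb E}N_r^2\le r+1,\qquad\hat{\mathbb P}(|T|>n)\le Cn^{-1/2}.\tag{7}$$

We use a spine decomposition, as in [10]. Let $v_r,\dots,v_0$ be a path from the root $v_r$. Deleting its edges leaves $r+1$ pieces. Let $e^{\xi_k}$ be the value of $u$ computed within the piece rooted at $v_k$, and put $S_k=\xi_0+\dots+\xi_k$. The recursion $u(v_k)=e^{\xi_k}(1+u(v_{k-1}))$ gives
$$\Pi_r:=\prod_{k<r}p(v_k)=\Big(1+\sum_{k<r}e^{-S_k}\Big)^{-1},\qquad u(v_r)=e^{S_r}/\Pi_r.\tag{8}$$

Given $v_0\in T$, the parts $T_k$ of $T$ in the pieces are sampled independently by the same rule. For a nonnegative function $\Phi$ of the tree, $T$ and $v_0$, the Mecke formula and (8) give
$$\hat{\mathbb E}\sum_{v_0\in T\text{ at depth }r}\Phi=\lambda^{r+1}\,\mathbb E\big[e^{sS_r}\Pi_r^{1-s}\Phi\big]=\hat{\mathbb E}\big[\Pi_r^{1-s}\Phi\big].\tag{9}$$
In the last two expressions the pieces are i.i.d., with laws $\mathbb P$ and $\hat{\mathbb P}$ respectively.

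In case (a), the step $\xi\ge\theta$ satisfies $\hat{\mathbb E}e^{-a\xi}=y(s-a)$. So (3) gives $\hat{\mathbb E}\xi=0$. Markov's inequality applied to $e^{-a\xi}-1+a\xi$ gives $\hat{\mathbb P}(\xi>t)\le Ct^{-3/2}$. The Laplace transform also shows that $S_\ell/\ell^{2/3}$ is bounded in $L^1$ and converges in law to a centred $3/2$-stable variable.

Let $\tau=\min\{k\ge0:S_k<0\}$. Optional stopping gives $\hat{\mathbb E}[e^{-aS_\tau}y(s-a)^{-\tau-1}]=1$. Since $\theta\le S_\tau<0$, it follows that $1-\hat{\mathbb E}\,y(s-a)^{-\tau-1}\asymp a$. Taking $a=\ell^{-2/3}$ and using $1-e^{-t}\asymp\min(t,1)$, we obtain
$$\hat{\mathbb E}\min(\tau,\ell)\asymp\ell^{1/3}.\tag{10}$$

**Lemma 5.** *In case (a), for large $H$ and $n$,*
$$\hat{\mathbb P}(T\text{ is not }H\text{-tame})\le CH^{-3/2},\qquad \hat{\mathbb E}\min(|T|,n)\ge cn^{1/4}.$$

*Proof.* The root has $u>e^H$ with probability at most $CH^{-3/2}$. Otherwise, if $T$ is not tame, it contains a node $v_0$ at some depth $r\ge1$ with $\xi_0>H$, all of whose ancestors have $u\le e^H$.

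By (8), $S_k\le H$ for $1\le k\le r$. Hence $\xi_0\le H+|\theta|$, and $S'_k:=S_k-\xi_0$ is negative for $1\le k\le r$. Also $\Pi_r\le\min(1,e^{S'_r+H+2|\theta|})$. Summing (9) over $r$ and using duality bounds the probability of this case by
$$CH\,\hat{\mathbb P}(H<\xi\le H+|\theta|).$$
By the tail bound and pigeonholing, the last probability is at most $CH^{-5/2}$ when $H$ is replaced by a suitable level in $[H/2,H]$. Tameness is monotone in the level, so the first claim follows.

For the second claim, put $J=\hat{\mathbb E}\min(|T|,n)$ and $\ell=\lceil n^{3/4}\rceil$. Apply (9) to the indicator of $|T|\le n$ and use $\Pi_r^{1-s}\ge\Pi_r$. This gives
$$J\ge\hat{\mathbb E}\sum_{r<\min(\tau,\ell)}\Big(\Pi_r-\frac1n\sum_{k\le r}\min(|T_k|,n)\Big).$$
By Wald's identity and (10), the subtracted terms total at most $C\ell^{4/3}J/n\le CJ$.

From height $h\ge0$, the walk needs on average $O(1+h)$ descending ladder steps to become negative. By (10), the time this takes, truncated at $\ell$, has mean at most $C(1+h)\ell^{1/3}$. So (8) and duality give
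$$\hat{\mathbb E}\sum_{r<\min(\tau,\ell)}\Pi_r^{-1}\le C\ell^{1/3}\Big(1+\hat{\mathbb E}\sum_{k<\tau}(1+S_k)e^{-S_k}\Big)\le C\ell^{1/3}.$$
By Cauchy–Schwarz and (10), $\hat{\mathbb E}\sum_{r<\min(\tau,\ell)}\Pi_r\ge c\ell^{1/3}$. Hence $(1+C)J\ge cn^{1/4}$. ∎

**Lemma 6.** *There is $c>0$ such that, for large $H$,*
$$\mathbb P\big(T\text{ is }H\text{-tame and }n\le|T|\le e^H\big)\ge e^{-H},\tag{11}$$
*with $n=cH^3$ in case (a) and $n=e^{cH}$ in case (b).*

*Proof.* In case (b), $T$ is a critical Poisson tree under $\hat{\mathbb P}$, so $\hat{\mathbb P}(n\le|T|\le2n)\ge c'n^{-1/2}$. By (9) and Lemma 3, each generation contains on average at most $Ce^{-\varepsilon H/2}$ nodes with $u>e^{H/2}$. For small $c$, requiring $T$ to be $H/2$-tame therefore loses at most half of this probability. Returning to $\mathbb P$ costs a factor at most $\lambda e^{H/2}$, which gives (11).

In case (a), let $h$ be a large integer and group the i.i.d. pieces into blocks of length $\ell=\lceil K_1h^{3/2}\rceil$. Call a block *good* if:

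1. its trees $T_k$ have total size at least $h^2$;
2. each of them is $K_2h$-tame within its piece;
3. the partial sums of its $\xi_k$ stay in $[-K_2h,K_2h]$.

By Lemma 5, the sum of $\min(|T_k|,h^2)$ over a block has mean at least $c'K_1h^2$. Its variance is at most $h^2$ times its mean. So condition 1 fails with probability $O(1/K_1)$. For fixed $K_1$, Lemma 5 and Doob's inequality show that conditions 2 and 3 fail with probability tending to zero as $K_2\to\infty$, uniformly in large $h$.

The stable limit takes both signs. We can therefore fix $K_1,K_2$ so that a block is good, and its sum has a prescribed sign, with probability at least some $p_0>0$.

Take $h$ consecutive blocks, each time prescribing the sign opposite to the current sum. With probability at least $p_0^h$, all blocks are good and $|S_k|\le2K_2h$ for $k\le r:=h\ell-1$. By (8), we then have $\Pi_k\ge e^{-3K_2h}$ and $u(v_k)\le e^{5K_2h}$ for all $k\le r$.

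Let $E$ be the event that $T$ is $5K_2h$-tame and $|T|\ge h^3$. Formula (9) gives $\hat{\mathbb E}[N_r;E]\ge e^{-Ch}$. Cauchy–Schwarz and (7) then give $\hat{\mathbb P}(E)\ge e^{-C'h}$.

Take $h$ to be a small multiple of $H$. By (7), the event $|T|>e^H$ is negligible in comparison with $E$. Returning to $\mathbb P$ costs a factor at most $\lambda e^{5K_2h}$. ∎

### D. Lower bounds

We pack disjoint trees into the network and then supply their roots. A two-step plan of this kind was used for paths in [4].

**Lemma 7.** *There is $C_2$ such that, for large $H$, (11) implies $\phi^-(\theta_c+\delta)\ge e^{-13H}$ whenever $\delta(n-1)\ge C_2H$.*

*Proof.* For $q=0$ the network is a random digraph on the metabolites, and we take these as the nodes of our trees. Let $\mathcal G$ be the family of outward-directed subtrees with between $n$ and $e^H$ vertices, all of which satisfy $u_{n'}(v)\le e^H$. Here $u_{n'}$ is computed on the tree of walks from $v$. Put
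$$A=\sum_{T\in\mathcal G}z^{|T|},\qquad B=\sum_v\Big(\sum_{T\in\mathcal G,\ T\ni v}z^{|T|}\Big)^2 .$$
By local convergence, $A/M$ and $B/M$ tend to constants. By dominated convergence, these tend as $n'\to\infty$ to their values with $u$ in place of $u_{n'}$. By (11) and $u\ge z$, the first value is at least $ze^{-H}$.

*Overlaps.* The vertices upstream of $v$ form a Poisson($\lambda$) tree. By (8), the subtrees rooted at such a vertex $w$ and containing $v$ have total weight $e^{S(w)}$. Here $S$ is a branching random walk whose initial value and steps are independent copies of $\log u$. If one of these subtrees is $H$-tame, then $S\le H$ all along the path.

Let $Y=\sum_we^{sS(w)}$, summed over those $w$ at distance at most $e^H-1$ whose path satisfies $S\le H$. In the limit, the inner sum in $B$ is at most $e^HY$.

Since $\lambda\mathbb Eu^s=1$, we have $\mathbb EY\le e^H$. Likewise, $w$ and its progeny in the branching walk contribute conditional mean at most $e^He^{sS(w)}$. Split pairs of vertices at their last common ancestor. Because the offspring is Poisson,
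$$\mathbb EY^2\le\mathbb E\sum_w\big(e^He^{sS(w)}\big)^2\le e^{3H}\,\mathbb EY\le e^{4H}.$$
We can thus fix $n'$ so that $B\le e^{7H}M$ whp.

*Supply.* Let $d=\lfloor\log_\lambda M\rfloor$. Two given vertices are joined by a directed path of length at most $d$ with probability at least some $p_1(\lambda)>0$, even if boundedly many other vertices are deleted. Indeed, with probability bounded below, the forward and backward explorations of depth about $d/2$ each reach order $\sqrt M$ vertices, and one further edge joins them.

Fix a vertex $o$. If $o$ lies on a cycle of length at most $2d$, let $\Gamma$ be the set of vertices reachable from $o$ in at most $d$ steps. Otherwise let $\Gamma$ be empty. Let $A_\Gamma$ be the part of $A$ coming from trees rooted in $\Gamma$.

Condition on a bounded forward neighbourhood of $v$. The Harris inequality gives $v\in\Gamma$ with probability at least $p_1^3-o(1)$. So $\mathbb EA_\Gamma\ge(p_1^3-o(1))\mathbb EA$. Since $A_\Gamma\le A$ and $A/M$ concentrates, $A_\Gamma\ge e^{-2H}M$ with probability at least some $p_2(\lambda)>0$.

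Put $k=\lfloor e^{-12H}M\rfloor$ and $j=\lceil13H/\log\lambda\rceil$. By Markov's inequality, the forward ball of radius $d-j$ about $o$ has at most $k$ vertices, except with probability $Ce^{-H}$. All these events therefore hold together with probability at least $p_2/2$, and we work on their intersection.

Any $k$ vertices of $\Gamma$ are then products of a solution with at most $2d+k+kj\le CHk$ reactions. To build it, take the cycle, a breadth-first tree of the ball, and the last $j$ steps of a shortest path to each vertex. Fix one such *supply* for every $k$-subset of $\Gamma$.

*Packing.* For $T\in\mathcal G$ rooted in $\Gamma$, consider the total weight of the members of $\mathcal G$ that meet $T$. Its weighted average over $T$ is at most $B/A_\Gamma\le e^{9H}$. Keep the trees for which it is at most $2e^{9H}$. They have total weight at least $A_\Gamma/2$.

After fewer than $k$ of them have been chosen, those disjoint from all the chosen ones still have weight at least $A_\Gamma/2-2ke^{9H}\ge k$. So the unordered families of $k$ vertex-disjoint trees have total weight at least $k^k/k!\ge1$.

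Add to each family the supply of its roots. The result is a solution $F$ with
$$k(n-1)\le|F|\le\sum_i|T_i|+CHk.$$
The family is determined by $F$, its set of roots, and the subset of the supply that lies in the trees. So each $F$ arises at most $\binom Mk2^{CHk}\le e^{C'Hk}$ times. For large $C_2$,
$$Z(\theta_c+\delta)\ge\exp\big(\delta k(n-1)-C''Hk\big)\ge e^k.$$
Since $\log Z\ge0$ always, $\phi^-(\theta_c+\delta)\ge\frac12p_2e^{-12H}\ge e^{-13H}$. ∎

*Lower bounds in Theorem 1.* Combine Lemmas 6 and 7, with $H=C/\sqrt\delta$ in case (a) and $H=C\log(1/\delta)$ in case (b). The statements about $\theta_c$ and $\lambda_*$ are Lemma 3. ∎

### E. Two-component reactions

We now prove Theorem 2. Fix $\lambda\in(1,\lambda_*)$.

*Uniformity in $q$.* Choose $z_0$ strictly between $1/(e\lambda)$ and the value of $z_c$ at $q=0$. At $q=0$ and $z=z_0$ we have $y(s)<1$, so Lemma 1 gives $z_c(q)>z_0$ for small $q$. For such $q$,
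$$\max_{t\ge1}\,\big(t-z_c(q)f(t)\big)\le1-c,$$
and in particular Lemma 2 applies.

By (1), we have $c\le|\theta_c|\le C$ and $\mathbb E\log(1+u)\le C$, uniformly in small $q$. Jensen's inequality gives $R(\sigma)\ge\sigma e^{-C(1-\sigma)}$ for $0<\sigma<1$, so (4) forces $s\le1-c$. Also $1=y(s)\ge\Lambda z_c^s$ forces $s\ge c$.

The constant $c_1$ in Lemma 4 is therefore uniform in small $q$. By (2) and $y'(s-)=0$, the bound $\kappa\ge ca^2$ is uniform as well.

*Upper bound.* For $x=\frac12,\frac14,\dots$, let $Z^{(x)}$ be the weight of the solutions with $xM/4<|F|\le xM/2$. Let $Z^{(1)}$ be the weight of those with $|F|>M/4$. Each such set $F$ has at most $xM$ products.

Average over the second substrates, keeping the rest of the network fixed. Each compound reaction of $F$ finds its second substrate among these products with probability at most $x$, independently. So the conditional mean of $Z^{(x)}$ is at most $Z_x$, and $Z^{(x)}\le MZ_x$ whp.

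Set
$$a=\frac{c_0}{1+\log(1/x)},\qquad\delta_x=\frac{c_1\kappa^2}{a}\ge ca^3.$$
Choose $c_0\le c_1$ so small that $e^{-c_1/a}\le\delta_xx/16$ for all $x\in(0,1]$. Then choose $q_0$ so small that $qx^s\le c_1\kappa^2$ for all $x\in(0,1]$ and $q<q_0$. This is possible because $x^s(1+\log(1/x))^4$ is uniformly bounded.

For $\delta\le\delta_x/2$, Lemma 4 now gives whp
$$Z^{(x)}(\theta_c+\delta)\le e^{-\delta_xxM/8}\,Z^{(x)}(\theta_c+\delta_x)\le Me^{-\delta_xxM/16}.$$
For fixed $q$, (3) gives $\delta_x\ge c/(1+\log(1/x))^2$. So the solutions with more than $e^{-c/\sqrt\delta}M$ reactions have vanishing total weight whp.

The remaining solutions each have weight at most one, and whp there are at most $\exp(e^{-c'/\sqrt\delta}M)$ of them. This proves the upper bound. Letting $\delta\downarrow0$ gives $\phi^+(\theta_c)=0$.

*Positivity.* Let $\theta_c<\theta<0$. Then (1) fails for some $n$. By continuity it still fails when $\lambda$ is replaced by $(1-\varepsilon)^2\lambda$ for a small $\varepsilon>0$. Let $\Lambda'>1$ be the mean offspring of this thinner tree, and let $Q_n$ count its nodes up to depth $n$. For large $n$,
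$$\mathbb E\log u_n\ge c\Lambda'^n,\qquad\theta\le\log u_n\le Q_n,\qquad\mathbb EQ_n^2\le C\Lambda'^{2n}.$$

Choose $n$ so that $\Lambda'^n$ is a sufficiently small multiple of $M$. By the Paley–Zygmund and Markov inequalities, with probability bounded below we have both $\log u_n\ge cM$ and $Q_n\le\varepsilon M/3$.

Explore the simple reactions downstream of a metabolite $o$, discarding any with a product that has already been seen. Until $\varepsilon M$ metabolites have been seen, this exploration dominates the thinner tree. So, with probability bounded below, the sets of simple reactions that can be run starting from $o$ have total weight at least $e^{cM}$.

The same exploration shows that, with probability bounded below, $o$ lies on a cycle of $O(\log M)$ simple reactions. Indeed, it reaches a linear number of metabolites in $O(\log M)$ steps, and one further reaction returns to $o$.

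Both events are increasing, so by the Harris inequality they occur together with probability bounded below. Adding the cycle turns each of the above sets into a solution. This costs a factor $M^{O(1)}$ in weight and multiplicity. Hence $\phi^-(\theta)>0$. ∎
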